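# Triangle Markov chains for generating Kostant partitions and multi-round tournaments

Claude

*Autonomous unpublished manuscript*

**Abstract**

A tournament with a given score sequence is a triangular (0,1)-matrix of upsets with given hook sums. We ask what becomes of the triangle-reversal chain when the entries may be any nonnegative integers. The resulting *upset tables* are to tournaments what contingency tables are to bipartite graphs, and they are the objects counted by Kostant's partition function. Our chain picks three of the $n$ players and redraws the three entries between them uniformly, subject to the hook sums.

We prove that whenever there are at least two tables, the spectral gap is exactly $1/\binom n3$, whatever the hook sums. From every starting table the chain mixes in $O(\min\{n^5\log(M+1),\ n^7\log^4 n\})$ steps, where $M$ is the largest possible entry. The formula for the gap has an analog for every simply laced root system.

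For tournaments with $m$ labeled games between each pair of players, we prove that the corresponding chain on tables of results has gap at least $1/\binom n3$, for every $m$ and every score sequence.

## 1 Introduction

Bipartite graphs with given degrees and tournaments with given scores are two basic families of (0,1)-matrices with linear constraints. Kannan, Tetali and Vempala [12] analyzed simple Markov chains for both. For the first family they also pointed to the version with nonnegative integer entries, the contingency tables of statistics. The second family has an integer version too, and the behavior of the chain there seems not to have been studied.

List the players of a tournament in order of increasing score $s_i$. For $i<j$, put $x_{ij}=1$ if $i$ upsets (that is, beats) $j$, and $x_{ij}=0$ otherwise; see [10, 17]. Prescribing the scores amounts to prescribing the *hook sums*
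$$\sum_{j>i}x_{ij}-\sum_{j<i}x_{ji}=h_i,\qquad h_i=s_i-(i-1).$$
An *upset table* is a solution of such a system in nonnegative integers, for an arbitrary integer vector $\mathbf h$. These tables record the results of a round robin with sufficiently many rounds. They are also the integer flows on the complete acyclic digraph, and their number is Kostant's partition function [13].

Does reversing triangles still mix rapidly on upset tables? The entries can be huge, so we let the chain reverse a triangle many times in one step: it picks three players and redraws their three entries uniformly, subject to the hook sums. The answer turns out to be exact. Provided there are at least two tables, the spectral gap equals $1/\binom n3$, and $\sum x_{ij}(x_{ij}+1)$, minus its mean, is a slowest eigenfunction (Theorem 1). The mixing time from the worst start is bounded by a polynomial in $n$ alone (Theorem 2). The chain that reverses one triangle at a time mixes in time polynomial in $n$ and the largest possible entry (Corollary 3).

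Our second problem is to generate the table of results of a uniformly random tournament with given scores and $m$ labeled games per pair. The tables now carry binomial weights. This is the distribution needed for exact conditional tests of the Bradley–Terry model. We show that the gap is at least $1/\binom n3$ for all $m$ and all scores, and that this is best possible (Theorem 4).

For ordinary tournaments, rapid mixing was proved in [12] for near-regular scores and by McShine [14] for all scores. Buckland et al. [2] extended this to signed tournaments, still with (0,1) entries. Fu, Qin and Wang [9] recently found the worst-case gap of the chain on bipartite graphs. With unbounded entries, heat-bath chains were analyzed for contingency tables with two rows [8] or a constant number of rows [6], and for general moves in fixed dimension [18].

Integer flows can be sampled by other means. Cryan, Dyer and Randall [7] handle large capacities. A recent preprint of OpenAI [16] handles arbitrary capacities, and hence upset tables, using annealing and auxiliary states, in time polynomial in the input length and the inverse of the error. Thus polynomial-time sampling of upset tables is not itself new. Our contribution is the analysis of the natural chain, for which we know of no earlier polynomial bound: its exact gap, and a number of steps that does not grow with the entries.

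Our proof combines three known ideas with one identity. Expanding the square of a generator and grouping the terms by small subsystems is the discrete Bochner method of [1] and of Caputo [3], also used in [9]. We apply it to an auxiliary generator and return to our chain by a duality argument in the manner of Hörmander [11]. We write discrete gradients as commutators, as is done for quantum Markov semigroups [5]. The new ingredient is a sum-of-squares identity for four players (Lemma 3). Our eigenfunction resembles the sum of squared energies that attains the gap of Kac's walk [4].

## 2 The Markov chain on upset tables

Fix $n\ge3$ and let $N=\binom n3$. Let $\mathbf h$ be an integer vector whose partial sums $\ell_k=h_1+\dots+h_k$ are nonnegative, with $\ell_n=0$. (For a tournament, $\ell_k$ is the slack in Landau's $k$th inequality.) Let $\Omega$ be the set of upset tables with hook sums $\mathbf h$. Equivalently, $\Omega$ consists of the nonnegative integer arrays $(x_{ij})_{i<j}$ with
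$$\sum_{i\le k<j}x_{ij}=\ell_k\qquad(1\le k<n).\tag{1}$$
One such table, $x^\circ$, has $x^\circ_{k,k+1}=\ell_k$ and all other entries zero. The largest possible entry is therefore $M=\max_k\ell_k$.

For a triple $\tau=(i,j,k)$ with $i<j<k$, let $\delta_\tau$ be the array with $+1$ in position $ik$, $-1$ in positions $ij$ and $jk$, and zeros elsewhere. Adding $\delta_\tau$ is a *merge*, and subtracting it is a *split*. Between (0,1)-tables these moves are the reversals of directed triangles. The *$\tau$-line* through $x$ is the set of tables $x+t\delta_\tau$ in $\Omega$. It has
$$L=x_{ik}+\min(x_{ij},x_{jk})+1$$
points, on which the entry $ik$ takes the values $0,\dots,L-1$.

One step of the chain is as follows.

1. Choose a triple $\tau$ uniformly at random.
2. Move to a uniformly random point of the $\tau$-line through the current table.

We use the inner product $\langle f,g\rangle=\sum_x f(x)g(x)$. Let $E_\tau$ be the operator that averages over $\tau$-lines, and let $R_\tau=I-E_\tau$. Both are orthogonal projections, and the transition matrix $P$ satisfies
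$$P=\frac1N\sum_\tau E_\tau,\qquad \langle f,(I-P)f\rangle=\frac1N\sum_\tau\|R_\tau f\|^2 .\tag{2}$$
So $P$ is symmetric and positive semidefinite, and the uniform distribution $\pi$ is stationary.

Every table other than $x^\circ$ admits a split, and a split increases the sum of the entries. Hence every table can be split down to $x^\circ$, and the chain is irreducible.

**Theorem 1** *Suppose $|\Omega|\ge2$, and let $Q(x)=\sum_{i<j}x_{ij}(x_{ij}+1)$. The second largest eigenvalue of $P$ is $1-1/N$. A corresponding eigenfunction is*
$$Q_0=Q-\tfrac12\sum_i h_i^2-\sum_k\ell_k .$$

### 2.1 An eigenfunction.

**Lemma 1** *We have $\sum_\tau R_\tau Q_0=Q_0$. If $|\Omega|\ge2$, then $Q_0$ is not constant.*

**Proof.** For $\tau=(i,j,k)$ put
$$w_\tau(x)=x_{ij}x_{jk}(x_{ik}+1),$$
$$q_\tau(x)=w_\tau(x)-w_\tau(x-\delta_\tau)=x_{ij}x_{jk}-x_{ik}(x_{ij}+x_{jk}+1).$$
Here $w_\tau(x)$ vanishes exactly when no $\tau$-merge is possible at $x$, and $w_\tau(x-\delta_\tau)$ vanishes exactly when no $\tau$-split is possible. So the sum of $q_\tau$ over a $\tau$-line telescopes to zero.

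The quantities $u=x_{ij}+x_{ik}$ and $v=x_{jk}+x_{ik}$ are constant on a $\tau$-line, and expanding gives
$$x_{ij}(x_{ij}+1)+x_{jk}(x_{jk}+1)+x_{ik}(x_{ik}+1)-q_\tau(x)=u^2-uv+v^2+u+v.$$
Thus $Q_0-q_\tau$ is constant on $\tau$-lines, and $R_\tau Q_0=q_\tau$.

Squaring the hook sums, and summing (1) over $k$, we get
$$\tfrac12\sum_i h_i^2=\sum_{i<j}x_{ij}^2+\sum_{i<j<k}(x_{ij}x_{ik}+x_{ik}x_{jk}-x_{ij}x_{jk}),$$
$$\sum_k\ell_k=\sum_{i<j}x_{ij}+\sum_{i<j<k}x_{ik}.$$
Together these give $\sum_\tau q_\tau=Q_0$.

Finally, if $|\Omega|\ge2$, some merge is possible at $x^\circ$. For that triple $q_\tau(x^\circ)>0$, so $R_\tau Q_0\ne0$. □

By (2), it follows that $1-1/N$ is an eigenvalue of $P$. It remains to show that no eigenvalue lies strictly between it and $1$.

## 3 A condition for a spectral gap

The projections $R_\tau$ involve the lengths of lines, which are only piecewise linear in $x$. The next lemma lets us work with other operators along the same lines. It holds for the inner product defined by any positive weights on a finite set.

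**Lemma 2** *Let $R_\tau$ be orthogonal projections and $G_\tau$ self-adjoint operators such that*

1. *$R_\tau G_\tau=G_\tau$ for every $\tau$;*
2. *the kernel of $G=\sum_\tau G_\tau$ consists of the constants;*
3. *$\sum_{\tau\ne\sigma}\langle G_\tau f,G_\sigma f\rangle\ge0$ for every $f$.*

*Then $\sum_\tau\|R_\tau g\|^2\ge\|g\|^2$ for every $g$ orthogonal to the constants.*

**Proof.** By condition 2 we can write $g=Gf$. By condition 3, $\sum_\tau\|G_\tau f\|^2\le\|g\|^2$. Condition 1 and Cauchy–Schwarz now give
$$\|g\|^2=\sum_\tau\langle g,G_\tau f\rangle=\sum_\tau\langle R_\tau g,G_\tau f\rangle\le\Big(\sum_\tau\|R_\tau g\|^2\Big)^{1/2}\|g\|.\qquad\square$$

Lemma 1 suggests the choice
$$G_\tau f(x)=w_\tau(x)\big(f(x)-f(x+\delta_\tau)\big)+w_\tau(x-\delta_\tau)\big(f(x)-f(x-\delta_\tau)\big),\tag{3}$$
where terms with zero coefficient are omitted. On each $\tau$-line this is the Laplacian of a path with positive edge weights. So $G_\tau$ is positive semidefinite and satisfies condition 1. Condition 2 holds because merges and splits connect $\Omega$. The work lies in condition 3.

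### 3.1 Four players.

**Lemma 3** *Fix four players. For every $f$, the sum of $\langle G_\tau f,G_\sigma f\rangle$ over the six unordered pairs of distinct triples of these players is nonnegative.*

**Proof.** Take a real vector space with an orthonormal basis $e_x$ indexed by all nonnegative integer arrays. Let $z_{ij}$ lower the entry $ij$ by one and multiply by $\sqrt{x_{ij}}$. Its adjoint $z_{ij}^*$ raises that entry by one and multiplies by $\sqrt{x_{ij}+1}$. Then $[z_{ij},z_{ij}^*]=I$, and operators belonging to different entries commute. The operator $X_\tau=z_{ik}^*z_{ij}z_{jk}$ satisfies
$$X_\tau e_x=\sqrt{w_\tau(x)}\;e_{x+\delta_\tau}.$$
Both $X_\tau$ and $X_\tau^*$ preserve hook sums, so we may regard them as $\Omega\times\Omega$ matrices, each the transpose of the other.

Call the four players $1<2<3<4$, and put
$$A=z_{13}^*z_{12}z_{23},\quad B=z_{24}^*z_{23}z_{34},\quad C=z_{14}^*z_{12}z_{24},\quad D=z_{14}^*z_{13}z_{34}.$$
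Any two of these share exactly one entry, so their commutators can be read off:
$$[A,B]=[A,C]=[B,D]=[C,D]=[A,D^*]=[C,B^*]=0,\tag{4}$$
$$\begin{aligned}
[A,D]&=[B,C]=-z_{14}^*z_{12}z_{23}z_{34},\\
[A,C^*]&=[B,D^*]=z_{13}^*z_{24}^*z_{14}z_{23},\\
[A,B^*]&=-[C,D^*]=z_{13}^*z_{34}^*z_{12}z_{24}.
\end{aligned}\tag{5}$$

Give the real $\Omega\times\Omega$ matrices the inner product $\langle Y,Z\rangle=\operatorname{tr}(Y^{\mathsf T}Z)$. Let $a$ be the map $Y\mapsto[A,Y]$. Its adjoint $a^*$ is $Y\mapsto[A^*,Y]$. Define $b,c,d$ in the same way. By the Jacobi identity, the relations between commutators in (4) and (5) also hold for $a,b,c,d$.

Let $F$ be the diagonal matrix with entries $f(x)$. For a word $\omega$ of length four in $a,b,c,d$ and their adjoints, write $\{\omega\}=\langle F,\omega F\rangle$. We need two facts.

*First, $a^*aF=aa^*F$ is the diagonal matrix of $G_Af$,* where $G_A$ is the operator (3) for the triple $\tau$ of $A$. Indeed,
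$$[A,F]e_x=\sqrt{w_\tau(x)}\,\big(f(x)-f(x+\delta_\tau)\big)e_{x+\delta_\tau},$$
and taking the commutator with $A^*$ gives (3). Also $aa^*F-a^*aF=[[A,A^*],F]=0$, because $[A,A^*]$ is diagonal. The same holds for $b,c,d$. Consequently
$$S_{AB}:=\langle G_Af,G_Bf\rangle=\{a^*abb^*\},$$
and likewise for the other pairs.

*Second, $\{\omega\}$ is unchanged when $\omega$ is read backwards.* Transposition is an isometry that fixes $F$, and $(aY)^{\mathsf T}=-a^*(Y^{\mathsf T})$. So $\{\omega\}$ is unchanged when each of the four letters is replaced by its adjoint. Taking the adjoint of the resulting word gives $\omega$ backwards.

The last two lines of (5) allow us to write each of the following matrices in two ways:
$$U=(c^*a-d^*b)F=(ac^*-bd^*)F,$$
$$V=(b^*a+d^*c)F=(ab^*+cd^*)F.$$
In each case, take the inner product of the first expression with the second. By (4),
$$\langle c^*aF,ac^*F\rangle=\{a^*cac^*\}=\{a^*acc^*\}=S_{AC},$$
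and $S_{BD}$, $S_{AB}$, $S_{CD}$ arise in the same way. We obtain
$$\|U\|^2=S_{AC}+S_{BD}-\{a^*cbd^*\}-\{b^*dac^*\},$$
$$\|V\|^2=S_{AB}+S_{CD}+\{a^*bcd^*\}+\{c^*dab^*\}.$$

Reading backwards, $\{b^*dac^*\}=\{c^*adb^*\}$. By the first line of (5), the four terms in braces therefore add up to
$$\begin{aligned}
\{a^*[b,c]d^*\}+\{c^*[d,a]b^*\}&=\{a^*[a,d]d^*\}+\{c^*[c,b]b^*\}\\
&=S_{AD}-\{a^*dad^*\}+S_{BC}-\{c^*bcb^*\}.
\end{aligned}$$
By (4), $\{a^*dad^*\}=\langle d^*aF,ad^*F\rangle=\|ad^*F\|^2$, and similarly $\{c^*bcb^*\}=\|cb^*F\|^2$. Altogether,
$$S_{AB}+S_{AC}+S_{AD}+S_{BC}+S_{BD}+S_{CD}=\|U\|^2+\|V\|^2+\|ad^*F\|^2+\|cb^*F\|^2.\qquad\square$$

**Proof of Theorem 1.** Consider two distinct triples $\tau$ and $\sigma$. If they share at most one player, then $G_\tau$ and $G_\sigma$ read and change disjoint sets of entries. They are then commuting positive semidefinite operators, so $\langle G_\tau f,G_\sigma f\rangle\ge0$.

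If they share two players, they lie in exactly one set of four players. Grouping such pairs by that set and applying Lemma 3, we obtain condition 3 of Lemma 2. By (2) the gap is at least $1/N$, and by Lemma 1 it is at most $1/N$. □

### 3.2 Generating upset tables.

Let $t_{\rm mix}(\epsilon)$ be the least $t$ such that, from every starting table, the distribution after $t$ steps is within total variation distance $\epsilon$ of uniform.

**Theorem 2** *For every $\mathbf h$ with $|\Omega|\ge2$ and every $0<\epsilon<1/2$,*
$$t_{\rm mix}(\epsilon)\le\Big\lceil N\Big(\tfrac12\tbinom{n-1}2\ln(M+1)+\ln\tfrac1{2\epsilon}\Big)\Big\rceil .$$
*Moreover, $t_{\rm mix}(1/4)=O(n^7\log^4n)$, with an absolute implied constant.*

**Proof.** Suppose the initial distribution is at most $W\pi$ pointwise. By Theorem 1 and Cauchy–Schwarz, its distance from $\pi$ after $t$ steps is at most
$$\tfrac12\sqrt W\,e^{-t/N}.\tag{6}$$
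Put $M_{ij}=\min_{i\le k<j}\ell_k$. By (1), $x_{ij}\le M_{ij}$, and the entries with $j\ge i+2$ determine the table. Hence
$$|\Omega|\le\prod_{j\ge i+2}(M_{ij}+1).\tag{7}$$
Taking $W=|\Omega|$ in (6) gives the first bound.

For the second bound, we show that the chain soon reaches a distribution that is mostly below $W\pi$, with $W$ depending only on $n$. Run the chain for $r=\lceil\log_2n\rceil+3$ epochs of $T=\lceil10N\ln n\rceil$ steps each. Put $K=\lceil60n\ln n\rceil$ and $u=1/(100rT)$.

Call the sequence of chosen triples *good* if, in each epoch, every triple is chosen and no pair of players lies in more than $K$ of the choices. A given triple is missed in a given epoch with probability at most $n^{-10}$. The number of choices containing a given pair is binomial with mean at most $K/6$, so it exceeds $K$ with probability at most $2^{-K}$. Thus the sequence is good with probability at least $49/50$. Fix a good sequence.

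*The lines become long.* Write $y_{ij}=x_{ij}+1$. A step on $(i,j,k)$ sets $y_{ik}$ to a uniform value $p\in\{1,\dots,L\}$. Call the step *fair* if $\min(p,L+1-p)\ge uL$. Each step is unfair with conditional probability at most $2u$, so all $rT$ steps are fair with probability at least $49/50$.

After a fair step, each of $y_{ij},y_{jk},y_{ik}$ is at least $u$ times its maximum on the line. For $y_{ik}$ this is immediate. For $y_{ij}$ the maximum $Y$ is at least $L$, and
$$\frac{Y-p+1}{Y}\ge\frac{L-p+1}{L}\ge u.$$
The same applies to $y_{jk}$. Each of the three maxima is at least $L$, and at every point of the line we have $L\ge y_{ik}$ and $L\ge\min(y_{ij},y_{jk})$.

Suppose all steps are fair. Let $y$ and $y'$ be the values at the beginning and end of an epoch, and let $\theta=u^{2K}$. Each entry is touched at most $K$ times in the epoch, and every triple is chosen. Therefore $y'\ge\theta y$ entrywise, and for all $i<j<k$,
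$$\min(y'_{ij},y'_{jk})\ge\theta\,y_{ik},\qquad y'_{ik}\ge\theta\min(y_{ij},y_{jk}).\tag{8}$$

By (1), for each $k<n$ the initial table has $y_{ij}\ge(\ell_k+1)/n^2$ for some $i\le k<j$. The first inequality in (8) passes from $ij$ to $kj$ and then to $(k,k+1)$. So after two epochs, $y_{k,k+1}\ge\theta^2(\ell_k+1)/n^2$. By the second inequality and induction, after $2+t$ epochs we have
$$y_{ij}\ge\theta^{2+t}(M_{ij}+1)/n^2\qquad\text{whenever } j-i\le2^t.$$
Put $\eta=\theta^r/n^2$. Throughout the last epoch, $y_{ij}\ge\eta(M_{ij}+1)$ for all $i<j$. Writing $M_\tau=M_{ik}$ for $\tau=(i,j,k)$, we conclude that every line used in the last epoch satisfies
$$L\ge\eta(M_\tau+1).\tag{9}$$

*Long lines spread the distribution.* A step on $\tau$ adds $\xi\delta_\tau$ for some integer $\xi$ with $|\xi|\le M_\tau$. Under (9), each value of $\xi$ has probability at most $(2/\eta)/(2M_\tau+1)$.

Condition on the table $x$ at the start of the last epoch, and let $\tau_1,\dots,\tau_T$ be the triples of that epoch. The probability that (9) holds throughout and the epoch ends at $x'$ is at most
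$$(2/\eta)^T\,\Pr\Big[\sum_{t=1}^T\xi_t\delta_{\tau_t}=x'-x\Big],$$
where the $\xi_t$ are independent and uniform on $\{-M_{\tau_t},\dots,M_{\tau_t}\}$.

The arrays $\delta_{(i,i+1,k)}$ with $k\ge i+2$ are linearly independent, as one sees by ordering them by $k-i$. Each occurs in the epoch. Select one occurrence of each, and condition on the remaining $\xi_t$. The last probability is then at most $\prod_{k\ge i+2}(2M_{ik}+1)^{-1}$, which is at most $1/|\Omega|$ by (7).

Now average over $x$ and over good sequences. The distribution at time $rT$ has a part of mass at least $24/25$ that is bounded by $(2/\eta)^T\pi$. After normalization, this part satisfies the hypothesis of (6) with $W=2(2/\eta)^T$, and
$$\ln W=O\big(TKr\ln(rT)\big)=O(n^4\log^4n).$$
A further $\lceil N(\frac12\ln W+2)\rceil$ steps bring the total distance below $\frac1{25}+\frac12e^{-2}<\frac14$. □

The literal analog of the chain in [12] moves by one unit. It picks a uniform triple $\tau$ and proposes each of $x+\delta_\tau$ and $x-\delta_\tau$ with probability $1/4$. It stays put if no proposal is made or the proposal leaves $\Omega$.

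**Corollary 3** *If $|\Omega|\ge2$, the unit-step chain has spectral gap at least $1/(N(M+1)^2)$, and it mixes to distance $1/4$ in $O(n^5M^2\log(M+1))$ steps.*

**Proof.** The Laplacian of a path on $L\ge2$ vertices has gap $4\sin^2(\pi/2L)\ge4/L^2$, and every line has $L\le M+1$. So the Dirichlet form of the unit-step chain is at least $N^{-1}(M+1)^{-2}\sum_\tau\|R_\tau f\|^2$. Theorem 1 gives the gap. The chain is lazy, so (7) gives the mixing time. □

## 4 The Markov chain on multi-round tournaments

Suppose now that each pair of players plays $m$ labeled games, and let $\mathcal T$ be the set of outcomes with a given score sequence $\mathbf s$. For $i<j$, let $x_{ij}$ count the games in which $i$ beats $j$. The possible tables form the set
$$\Omega_m=\{x\in\Omega:\ x_{ij}\le m\text{ for all }i<j\},\qquad h_i=s_i-m(i-1).$$
The table of a uniform member of $\mathcal T$ has distribution
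$$\pi_m(x)\propto\prod_{i<j}\binom m{x_{ij}}.$$
Our chain picks a uniform triple $\tau$ and redraws the table from $\pi_m$, conditioned on the current $\tau$-line. For $m=1$, the bound below follows from McShine's coupling [14].

**Theorem 4** *For every $m\ge1$ and every score sequence with $|\Omega_m|\ge2$, this chain has spectral gap at least $1/N$. For every $n\ge3$ and $m\ge1$, some score sequence gives equality.*

**Proof.** We apply Lemma 2 in $L^2(\pi_m)$, with $R_\tau$ equal to the identity minus conditional expectation on $\tau$-lines. We view $L^2(\pi_m)$ as the space of functions on $\mathcal T$, with the uniform measure, that depend only on the table.

A *triangle over $\tau$* is a choice of one game for each of the three pairs in $\tau$. For a triangle $t$, let $J_t$ be the operator induced by the involution of $\mathcal T$ that reverses $t$ if it is a directed cycle and otherwise does nothing. Put $H_t=I-J_t$. Then $H_t$ is positive semidefinite and $H_t^2=2H_t$.

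Let $G_\tau$ be the sum of $H_t$ over the $m^3$ triangles over $\tau$. On functions of the table,
$$\begin{aligned}
G_\tau f(x)={}&x_{ij}x_{jk}(m-x_{ik})\big(f(x)-f(x+\delta_\tau)\big)\\
&+(m-x_{ij})(m-x_{jk})x_{ik}\big(f(x)-f(x-\delta_\tau)\big).
\end{aligned}$$
Thus $G_\tau$ is a self-adjoint operator on $L^2(\pi_m)$ that annihilates functions constant on $\tau$-lines. This gives condition 1.

For condition 2, we check that merges and splits connect $\Omega_m$. Given $x\ne x'$, draw an arc from one player to another if the first wins more of their mutual games in $x$ than in $x'$. The scores agree, so these arcs contain a directed cycle. In an outcome with table $x$, choose one game per pair so that the chosen games contain this cycle. By Ryser's theorem [17], two ordinary tournaments with the same scores are connected by reversals of directed triangles. Hence the cycle can be reversed by such moves, which brings the table closer to $x'$ in $\ell^1$ distance.

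For condition 3, consider triangles $t,t'$ over different triples. If they share no game, then $H_t$ and $H_{t'}$ commute, and $\langle H_tf,H_{t'}f\rangle\ge0$. Otherwise they use five games among four players. Call a choice of four players, together with one game for each of their six pairs, a *quartet*. The two triangles lie in exactly $m$ quartets, and any two triangles of a quartet share a game. It therefore suffices to show that each quartet makes a nonnegative contribution.

Let $H$ be the sum of $H_t$ over the four triangles of a quartet. The labeled four-player tournaments with given scores, joined by triangle reversals, form one of three graphs:

- a single vertex, for scores $0,1,2,3$;
- a single edge, for scores $1,1,1,3$ or $0,2,2,2$;
- a 4-cycle, for scores $1,1,2,2$.

The operator $H$ is the Laplacian of a disjoint union of such graphs, so its eigenvalues lie in $\{0,2,4\}$. Summing over the triangles of the quartet,
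$$\sum_{t\ne t'}\langle H_tf,H_{t'}f\rangle=\langle f,(H^2-2H)f\rangle\ge0.$$
Lemma 2 now gives the bound.

For equality, take $\mathbf h=(1,0,-1,0,\dots,0)$. There are two tables, and only the triple $(1,2,3)$ can change them. □

A most likely table has probability at least $(m+1)^{-\binom n2}$. Started there, the chain comes within distance $\epsilon$ of $\pi_m$ in $O(n^5\log(m+1)+n^3\log(1/\epsilon))$ steps. Assigning the wins of each pair to its games at random then gives an almost uniform member of $\mathcal T$.

## 5 Conclusion

Theorem 1 shows that the mixing time is $\Omega(n^3)$ whenever $|\Omega|\ge2$. For $\mathbf h=(1,0,\dots,0,-1)$, the chain is a slowed-down walk on the hypercube of dimension $n-2$, and it needs order $n^3\log n$ steps. We do not know whether $O(n^3\log n)$ steps always suffice. The exponents in Theorem 2 are unlikely to be optimal.

One natural case remains open, namely the *uniform* distribution on $\Omega_m$ when $2\le m<M$. Theorem 4 covers $m=1$, and Theorem 1 covers $m\ge M$, where the cap has no effect. In between, the cap destroys the relation $[z,z^*]=I$ on which Lemma 3 rests. We expect the gap to be at least $1/N$ there too, but we have not proved it.

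## A Appendix: Other root systems

Let $\Phi$ be a finite simply laced root system, normalized so that $(\alpha,\alpha)=2$. Let $\Omega(\nu)$ be the set of ways to write $\nu=\sum_{\alpha>0}x_\alpha\alpha$ with nonnegative integers $x_\alpha$. A *triple* is now a set $\{\alpha,\beta,\gamma\}$ of positive roots with $\gamma=\alpha+\beta$, and $N_\Phi$ is the number of triples.

Lines and the chain are defined as in Section 2, with $x_\alpha,x_\beta,x_\gamma$ in place of $x_{ij},x_{jk},x_{ik}$. Type $A_{n-1}$ gives upset tables, and type $D_n$ gives integer flows on the complete signed graph [15].

**Theorem 5** *If $|\Omega(\nu)|\ge2$, the spectral gap of the chain is exactly $1/N_\Phi$. It is attained by the eigenfunction*
$$\sum_{\alpha>0}x_\alpha(x_\alpha+1)-\tfrac12(\nu,\nu)-\operatorname{ht}\nu,$$
*where $\operatorname{ht}\nu$ is the sum of the coefficients of $\nu$ in the simple roots.*

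**Proof.** Every nonsimple positive root is a sum of two positive roots. So every state can be split down to the one supported on the simple roots. Define $w_\tau$, $q_\tau$ and $G_\tau$ as before. Conditions 1 and 2 of Lemma 2 hold.

A triple consists of all the positive roots in the plane it spans, so two distinct triples share at most one root. If they share none, their operators commute. If they share one, they span a three-dimensional space $V$. The root system $\Phi\cap V$ is irreducible, simply laced and of rank three, so it is $A_3$. Its six positive roots and four triples can be labeled as in Section 3.1. Grouping the pairs by $V$ and applying Lemma 3 gives condition 3. Hence the gap is at least $1/N_\Phi$.

It remains to compute $\sum_\tau q_\tau$. Two distinct positive roots lie in a common triple exactly when they are not orthogonal. Their inner product is $-1$ if they are its two summands, and $+1$ otherwise.

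Let $n_\gamma$ be the number of triples in which $\gamma$ is the sum. In the standard identity $\sum_{\alpha>0}(\alpha,\gamma)=2\operatorname{ht}\gamma$, the root $\gamma$ itself contributes $2$. Each triple with sum $\gamma$ contributes $2$, and each other triple containing $\gamma$ contributes $0$. So $n_\gamma=\operatorname{ht}\gamma-1$. Summing over unordered pairs of distinct positive roots,
$$\begin{aligned}
\sum_\tau q_\tau&=-\sum_{\{\alpha,\beta\}}(\alpha,\beta)x_\alpha x_\beta-\sum_\gamma(\operatorname{ht}\gamma-1)x_\gamma\\
&=\sum_\alpha x_\alpha(x_\alpha+1)-\tfrac12(\nu,\nu)-\operatorname{ht}\nu .
\end{aligned}$$
The rest of the proof of Lemma 1 applies unchanged. It shows that this function is a nonconstant eigenfunction with eigenvalue $1-1/N_\Phi$. □
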